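# When Does Whitening Make Orthogonalization Safe? An Aspect-Ratio Law for FISMO

Claude

*Autonomous unpublished manuscript*

## Abstract

The FISMO optimizer whitens a stochastic gradient with the log-det Kronecker fit of the Fisher matrix and then orthogonalizes it. Since orthogonalization is nonlinear, the expected step can lose descent that the gradient carried. We determine the worst-case loss under symmetric noise with arbitrary correlations. On an $m\times n$ layer with $m\le n$ and bounded matrix moments of order $p>2$, the step retains a fraction
$$\Theta\big((1-m/n)^{\max\{2,\,(p+1)/(p-2)\}}\big)$$
of the descent of the Kronecker natural-gradient step. The constants do not depend on the dimensions or the signal-to-noise ratio. On square layers the expected step can vanish. For Gaussian noise of any covariance the exponent is $2$, and this is sharp. We also characterize the second moments that guarantee descent, and show that the log-det factors meet the criterion with the largest relative margin. Finally, orthogonalizing two half-batch gradients side by side retains a fraction $1/20$ on every shape, assuming only symmetric noise of finite variance. The resulting method converges without a noise floor.

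## 1. Introduction

Matrix optimizers for large networks rely on two operations. Orthogonalization, used by Muon (Jordan et al., 2024), replaces an update by its polar factor. Whitening, used by KL-Shampoo (Lin et al., 2025), rescales the two sides of the gradient until its row and column second moments are multiples of the identity.

FISMO (Xu et al., 2026) composes the two. It fits a Kronecker product $Q\otimes P$ to the empirical Fisher matrix in log-det divergence, which makes the Fisher trust region a Frobenius ball in whitened coordinates. It then exchanges this ball for a spectral ball, on the grounds that the two norms differ by at most the square root of the rank.

That comparison does not control the *expected* step. The polar factor is constant along certain line segments, so noise can hide a nonzero mean from it entirely. Whitening need not prevent this, because it fixes only two marginals of the Fisher matrix and leaves the remaining correlations arbitrary. This leads to our question:

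> **How much of the natural-gradient descent survives when a whitened stochastic gradient is orthogonalized?**

The answer is governed by the shape of the layer. After whitening, the row second moment is $nI_m$ and the column second moment is $mI_n$. A direction that the polar factor cannot see must carry equal energy on the two sides, which is impossible when $m\ne n$. We turn this obstruction into an inequality of sharp order.

### 1.1 Main Contributions

- **Descent criterion.** The row and column second moments guarantee descent exactly when the spectrum of the first lies strictly above that of the second (Theorem 4.1).
- **Aspect-ratio law.** We find the worst-case efficiency of the whitened polar step, up to constants, for every moment order $p>2$. The exponent changes at $p=5$ (Theorems 4.3 and 4.4).
- **Paired FISMO.** A variant with the same trust region and the same noiseless step has efficiency at least $1/20$ on all layers (Theorem 5.1).
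- **Convergence theory.** We obtain an $\mathcal O(1/\sqrt T)$ rate for the squared gradient norm at fixed batch size, without momentum (Theorem 5.5).

**Notation.** We assume $m\le n$, transposing if necessary, and put $\delta=1-m/n$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. If $X=U\Sigma V^\top$ is a compact SVD, then $\operatorname{Polar}(X)=UV^\top$. A *random sign* is uniform on $\{\pm1\}$.

## 2. Related Work

**Kronecker Whitening.** The log-det fit and its whitening interpretation appear in Lin et al. (2025) and Eschenhagen et al. (2026). Xu et al. (2026) combine the fit with a polar step. Their convergence bound allows asymmetric noise and contains a term of order $\sigma\sqrt{m/b}$, for variance $\sigma^2$ and batch size $b$, that does not decay with time.

**Orthogonalization under Noise.** The closest results are those of Xie (2026) and Chen et al. (2026). For isotropic Gaussian noise and small signal, they show that the mean polar factor is a multiple of the gradient to first order. Xie also gives a formula for the response under general Gaussian covariance. Paquette et al. (2026) analyze spectral updates on high-dimensional least squares. Our lower bounds are uniform over covariances and signal sizes, and extend beyond Gaussian laws. General convergence results for Muon suppress noise through large batches or momentum close to one (Shen et al., 2025). Using symmetry of the noise instead is an idea from sign descent (Bernstein et al., 2019).

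**Geometry of the Nuclear Norm.** Hoheisel and Paquette (2022) describe the flat segments of the nuclear sphere through common polar factors, and our zero-descent examples lie on such segments. Quadratic growth of the nuclear norm is studied by Nghia (2024). Lemma A.1 is a global counterpart of the classical derivative formula for the polar factor (Higham, 2008). Gaining convexity by averaging is in the spirit of Haagerup's complex convexity inequality for the trace class (see Davis et al., 1984).

## 3. Preliminaries

**Log-Det Factors.** Let $G\in\mathbb R^{m\times n}$ be a stochastic gradient and $F=\mathbb E[\operatorname{vec}G\,(\operatorname{vec}G)^\top]$. At zero damping, the equations of Xu et al. (2026, Theorem 4.1) for the best Kronecker fit are
$$P=\tfrac1n\mathbb E[GQ^{-1}G^\top],\qquad Q=\tfrac1m\mathbb E[G^\top P^{-1}G].\tag{1}$$
For any positive definite $P,Q$, write
$$X=P^{-1/2}GQ^{-1/2},\quad S=\mathbb EX,\quad A=\mathbb E[XX^\top],\quad B=\mathbb E[X^\top X].$$
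We call $(A,B)$ the *marginals* of $X$. Equations (1) say exactly that $A=nI_m$ and $B=mI_n$, and we then call $X$ *whitened*. Every whitened law arises this way, by taking $G=X$ and identity factors.

**Noise Model.** We say that $X$ has *symmetric noise* if $X-S$ and $S-X$ have the same law. No independence between entries is assumed. For $p\ge2$, define
$$\nu_p=\max\big\{\|\mathbb E(XX^\top)^{p/2}\|_2,\ \|\mathbb E(X^\top X)^{p/2}\|_2\big\}^{1/p}.$$
By Jensen's inequality, $\nu_p$ is nondecreasing in $p$ and $\|S\|_2\le\nu_2$. For whitened $X$ we have $\nu_2=\sqrt n$.

## 4. Theoretical Framework

### 4.1 Efficiency of the Polar Step

Let $X$ be whitened, with $S\neq0$. The FISMO step $-\eta P^{-1/2}\operatorname{Polar}(X)Q^{-1/2}$ decreases the linearized loss by $\eta\langle S,\mathbb E\operatorname{Polar}(X)\rangle$ on average.

The Kronecker natural-gradient step uses $X/\sqrt n$ in place of $\operatorname{Polar}(X)$. This matrix has mean squared Frobenius norm $m$, like a full-rank polar factor, and gives the decrease $\eta\|S\|_F^2/\sqrt n$. We therefore define the *efficiency*
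$$\boxed{\ \rho(X)=\frac{\sqrt n\,\langle S,\mathbb E\operatorname{Polar}(X)\rangle}{\|S\|_F^2}\ }$$
For isotropic Gaussian noise and vanishing signal, $\rho$ tends to $8/(3\pi)$ on large square layers (Xie, 2026). For general noise there are two questions.

- **[Q1]** Which marginals guarantee that the expected step descends?
- **[Q2]** How small can $\rho$ be after whitening?

### 4.2 The Descent Criterion

Question [Q1] is settled by the *gap*
$$g=\lambda_{\min}(A)-\lambda_{\max}(B).$$

**Theorem 4.1 (Descent Criterion).** *Let $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$ be positive definite with equal traces. Consider the random matrices $X$ with symmetric noise, nonzero mean and marginals $(A,B)$.*

- *If $g>0$, every such $X$ satisfies $\langle S,\mathbb E\operatorname{Polar}(X)\rangle>0$.*
- *If $g\le0$, some such $X$, with finite support, satisfies $\mathbb E\operatorname{Polar}(X)=0$.*

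The proof is in Appendix B.

**Remark 4.2.** Since $\operatorname{tr}A=\operatorname{tr}B$, all factors satisfy $\lambda_{\max}(B)/\lambda_{\min}(A)\ge m/n$. Equality holds precisely when both marginals are scalar, that is, when (1) holds up to scale. Thus the log-det factors, although derived for the Frobenius trust region, maximize the relative margin in the descent criterion for the spectral one. On a square layer no factors give a positive gap.

### 4.3 The Aspect-Ratio Law

To answer [Q2], we make the criterion quantitative. For $p>2$, put
$$\alpha(p)=\max\Big\{2,\frac{p+1}{p-2}\Big\}.$$

**Theorem 4.3 (Dimension-Free Descent).** *Let $X$ have symmetric noise, $g\ge0$ and $0<\nu_p<\infty$ for some $p>2$. Then*
$$\langle S,\mathbb E\operatorname{Polar}(X)\rangle\ \ge\ \frac1{5\nu_p}\Big(\frac g{4\nu_p^2}\Big)^{\alpha(p)}\|S\|_F^2.\tag{2}$$
*If $X$ is Gaussian, with any mean and covariance, then also*
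$$\langle S,\mathbb E\operatorname{Polar}(X)\rangle\ \ge\ \frac{g^2}{900\,\nu_2^5}\|S\|_F^2.\tag{3}$$

Whitening gives $g=\delta n$. The next theorem shows that the resulting powers of $\delta$ are exact.

**Theorem 4.4 (Aspect-Ratio Law).**

*(i) Let $2\le m\le n$, $p>2$ and $K\ge3$. Over all whitened $X$ with symmetric noise, $S\ne0$ and $\nu_p\le K\sqrt n$,*
$$\frac1{5K}\Big(\frac\delta{4K^2}\Big)^{\alpha(p)}\ \le\ \inf\rho(X)\ \le\ 2\,\delta^{\alpha(p)}.$$
*Without the bound on $\nu_p$, the infimum is zero.*

*(ii) If $m=n\ge2$, there is a whitened, almost surely invertible $X$ with symmetric noise such that*
$$\|X\|_2\le2\sqrt n,\qquad\|S\|_2=\sqrt n/4,\qquad\mathbb E\operatorname{Polar}(X)=0.$$

*(iii) Every whitened Gaussian $X$ with $S\ne0$ has $\rho(X)\ge\delta^2/900$. Conversely, for every sufficiently large integer $k$, there are dimensions with $\delta=1/k$ and a whitened Gaussian $X$ with $\rho(X)\le C\delta^2$, where $C$ is an absolute constant.*

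The proofs are in Appendices C and D.

**Remark 4.5.** In (ii) the gradient is comparable to the noise in spectral norm, so the failure is not a small-signal effect. Nor is it caused by the convention for the polar factor of a singular matrix.

## 5. Paired FISMO Algorithm

### 5.1 Algorithm Design

The aspect-ratio law suggests making the input of the polar map rectangular. Algorithm 1 does so by placing the two halves of a batch side by side.

> **Algorithm 1: Paired FISMO.** For $t=1,\dots,T$:
>
> 1. Choose $P_t,Q_t\succ0$ from earlier gradients.
> 2. Draw two independent, identically distributed mini-batch gradients at $W_{t-1}$. Whiten them with $P_t,Q_t$ to obtain $X_t,X_t'$.
> 3. Compute $[O_t,O_t']=\operatorname{Polar}([X_t,X_t'])$ and $\bar O_t=(O_t+O_t')/\sqrt2$.
> 4. Set $W_t=W_{t-1}-\eta P_t^{-1/2}\bar O_tQ_t^{-1/2}$.

**Relation to Existing Updates.** Since $\|\bar O_t\|_2\le1$, the step lies in the FISMO trust region. If $X_t=X_t'$, then $\bar O_t=\operatorname{Polar}(X_t)$. The direction can also be read as one-sided preconditioning (An et al., 2025) computed from the two current samples alone.

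**Theorem 5.1 (Descent on Every Shape).** *Let $X,X'$ be independent copies of a matrix with symmetric noise and $0<\nu_2<\infty$. Then the direction in Step 3 satisfies*
$$\langle S,\mathbb E\bar O\rangle\ge\frac{\|S\|_F^2}{20\,\nu_2}.$$

For whitened $X$ this is efficiency at least $1/20$. No gap and no higher moment are needed. The proof is in Appendix E.

### 5.2 Convergence Analysis

Let $\mathcal L$ be the loss and $S_t=P_t^{-1/2}\nabla\mathcal L(W_{t-1})Q_t^{-1/2}$.

**Assumption 5.2 (Lower-Bounded Objective).** $\mathcal L(W_0)-\inf\mathcal L\le R$ for some $R>0$.

**Assumption 5.3 (Smoothness).** For some $L>0$, all $t$ and all $\Delta$,
$$\mathcal L(W_{t-1}+\Delta)\le\mathcal L(W_{t-1})+\langle\nabla\mathcal L(W_{t-1}),\Delta\rangle+\tfrac L2\|P_t^{1/2}\Delta Q_t^{1/2}\|_2^2.$$

**Assumption 5.4 (Symmetric Noise).** Conditionally on the past, $X_t$ has mean $S_t$, symmetric noise and $\nu_2\le\nu$.

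**Theorem 5.5 (Convergence without a Noise Floor).** *Under Assumptions 5.2–5.4, Algorithm 1 with $\eta=\sqrt{2R/(LT)}$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|S_t\|_F^2\le20\,\nu\sqrt{\frac{2LR}T}.$$
*Suppose also that the conditional laws have $g\ge g_0>0$ and $\nu_p\le\nu$ for some $p>2$. Then the unpaired direction $\operatorname{Polar}(X_t)$ satisfies the same bound, with $20$ replaced by $5(4\nu^2/g_0)^{\alpha(p)}$.*

The proof is in Appendix E.

**Remarks.** Since $\|S_t\|_*^2\le m\|S_t\|_F^2$, Algorithm 1 reaches average nuclear norm $\epsilon$ in $\mathcal O(m^2\nu^2LR\,\epsilon^{-4})$ steps. At total variance $m\nu^2$, this is the order that Shen et al. (2025) obtain for Muon by tuning the momentum, without assuming symmetry. The Frobenius bound is stronger by a factor of up to $m$ in the squared norm when the gradients have low rank.

## 6. Further Discussion: A Layer-Shape Perspective

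**Inexact Factors.** Theorem 4.3 needs a gap rather than exact whitening. On a feed-forward layer with $n=4m$, the gap stays positive when each marginal is within a factor less than two of its target. A square attention projection has no such margin, even with exact factors.

**Damping.** The damped equations of Xu et al. (2026) give $A=nI-\mu\operatorname{tr}(Q^{-1})P^{-1}$ and $B\preceq mI$. If $F\succeq\lambda I$, they also give $nP\succeq(\lambda+\mu)\operatorname{tr}(Q^{-1})I$. Hence $g\ge n\big(\delta-\mu/(\lambda+\mu)\big)$.

**Scope.** We treat the exact polar map and factors that do not depend on the current sample. The convergence theorem does not cover momentum. For asymmetric noise, Lemma A.2 shows that (2) holds after subtracting $\frac12(\mathbb E\|X-2S\|_*-\mathbb E\|X\|_*)$ from its right side. The constants are not optimized, the Gaussian examples have very large dimension, and we report no experiments.

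## 7. Conclusions

Under symmetric noise, log-det whitening guarantees that the polar step descends precisely on non-square layers. With five matrix moments, the worst-case efficiency has order $(1-m/n)^2$, however the entries are correlated. Pairing two half-batches removes both the dependence on shape and the need for higher moments.

## A. Preliminary Lemmas on Matrix Analysis

Let $Y=U[\Sigma\ \,0]V^\top$ be a full SVD of an $m\times n$ matrix, with $\sigma_1\ge\dots\ge\sigma_m$. Put $\sigma_j=0$ for $m<j\le n$ and $O=U[I_m\ \,0]V^\top$.

Given $D\in\mathbb R^{m\times n}$, let $\widehat D=(d_{ij})$ be the $n\times n$ matrix obtained by appending zero rows to $U^\top DV$. For $q>0$, direct expansion gives
$$\sum_{i,j}\sigma_i^qd_{ij}^2=\operatorname{tr}\big(D^\top(YY^\top)^{q/2}D\big),\qquad\sum_{i,j}\sigma_j^qd_{ij}^2=\operatorname{tr}\big(D(Y^\top Y)^{q/2}D^\top\big),\tag{4}$$
$$\sum_{i<j}(d_{ij}-d_{ji})^2=\|D\|_F^2-\operatorname{tr}\big((DO^\top)^2\big).\tag{5}$$

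When $Y$ is random, choose the SVD measurably. Then multiply the columns of $U$ that belong to zero singular values by an independent random sign. This ensures $\mathbb E[O\mid Y]=\operatorname{Polar}(Y)$ at every rank.

**Lemma A.1 (Quadratic Growth).** *For $D\ne0$,*
$$\|Y+D\|_*\ge\|Y\|_*+\langle D,O\rangle+\frac12\sum_{i<j}\frac{(d_{ij}-d_{ji})^2}{\sigma_i+\sigma_j+2\|D\|_2}.$$

*Proof.* Let $\widehat\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. For a skew-symmetric $\Omega=(\omega_{ij})$, write $e^\Omega=I+\Omega+Z$. Diagonalizing $\Omega$ and using $|e^{i\theta}-1-i\theta|\le\theta^2/2$ gives
$$\|Z\|_*\le\tfrac12\|\Omega\|_F^2,\qquad\tfrac12(Z+Z^\top)\succeq-\tfrac12\Omega^\top\Omega.$$
Since $e^\Omega$ is orthogonal and $\operatorname{tr}\widehat D=\langle D,O\rangle$,
$$\begin{aligned}\|Y+D\|_*&\ge\langle\widehat\Sigma+\widehat D,e^\Omega\rangle\\&\ge\|Y\|_*+\langle D,O\rangle+\sum_{i<j}\Big[(d_{ij}-d_{ji})\omega_{ij}-\tfrac12(\sigma_i+\sigma_j+2\|D\|_2)\omega_{ij}^2\Big].\end{aligned}$$
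Maximize over each $\omega_{ij}$. ∎

**Lemma A.2 (Reflection).** *For integrable random $Y$ and deterministic $D\ne0$,*
$$\langle D,\mathbb E\operatorname{Polar}(Y)\rangle+\tfrac12\big(\mathbb E\|Y-2D\|_*-\mathbb E\|Y\|_*\big)\ \ge\ \mathbb E\sum_{i<j}\frac{(d_{ij}-d_{ji})^2}{\sigma_i+\sigma_j+4\|D\|_2}.$$
*The second term on the left vanishes if $Y$ has symmetric noise and $D=\mathbb EY$.*

*Proof.* Apply Lemma A.1 to $-2D$ and take expectations. In the symmetric case, $Y-2D$ has the law of $-Y$. ∎

**Lemma A.3 (Gaussian Moments).** *Every Gaussian $X$ satisfies $\nu_5^5\le37\nu_2^5$.*

*Proof.* We use the pairing argument of Buchholz (2001). Write
$$\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}=\mathcal S+\sum_bg_b\mathcal A_b,$$
with symmetric coefficients and independent standard Gaussians $g_b$. Then $\mathcal S^2+\sum_b\mathcal A_b^2\preceq\nu_2^2I$. Hence $\mathcal S$ and the map $\mathcal T:x\mapsto\sum_b\mathcal A_bx\otimes e_b$ have norm at most $\nu_2$.

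Wick's formula expresses $\mathbb E\mathcal X^6$ as a sum over the $76$ partial matchings of six positions. Each term is a product of six operators. An unmatched position contributes $\mathcal S$, and a matched pair contributes $\mathcal T$ and $\mathcal T^\top$, using an auxiliary tensor factor of its own. Thus $\nu_6^6\le76\nu_2^6$, and $\nu_5^5\le76^{5/6}\nu_2^5\le37\nu_2^5$. ∎

## B. Proof of Theorem 4.1

**Positive Gap.** Use Appendix A with $Y=X$ and $D=S$. By (4),
$$g\|S\|_F^2\le\operatorname{tr}(S^\top AS)-\operatorname{tr}(SBS^\top)=\mathbb E\sum_{i<j}(\sigma_i^2-\sigma_j^2)(d_{ij}^2-d_{ji}^2).\tag{6}$$
If $g>0$, then with positive probability $d_{ij}\ne d_{ji}$ for some pair. Lemma A.2 gives strict descent.

**Nonpositive Gap.** We always have
$$\lambda_{\max}(A)\ge\operatorname{tr}A/m\ge\operatorname{tr}B/n\ge\lambda_{\min}(B).$$
So if $g\le0$, there are unit vectors $u,v$ with $u^\top Au=v^\top Bv$. After orthogonal changes of basis, assume $A_{11}=B_{11}$.

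Choose $t>0$ so that $A_0=A-5t^2e_1e_1^\top$ and $B_0=B-5t^2e_1e_1^\top$ are positive definite. Let $C_A,C_B$ be their lower triangular Cholesky factors, with $C_A$ padded by zero columns to size $m\times n$. These factors have equal first rows.

The matrix $C_A^\top C_A-C_B^\top C_B$ has trace zero. Let $z$ have independent random signs as coordinates in an orthonormal eigenbasis of this matrix, and set $\xi=C_Az$ and $\zeta=C_Bz$. Then
$$\mathbb E\xi\xi^\top=A_0,\qquad\mathbb E\zeta\zeta^\top=B_0,\qquad\xi_1=\zeta_1,\qquad\|\xi\|=\|\zeta\|.$$
The pairs $(e_1,\xi)$ and $(e_1,\zeta)$ have equal Gram matrices. For each value of $z$ there is therefore an $m\times n$ matrix $J$ with orthonormal rows, $J^\top e_1=e_1$ and $J^\top\xi=\zeta$.

With an independent random sign $\varepsilon$, define
$$H=(\xi\xi^\top+4t^2e_1e_1^\top)^{1/2},\qquad X=te_1e_1^\top+\varepsilon HJ=\varepsilon(H+\varepsilon te_1e_1^\top)J.$$
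This $X$ has finite support, symmetric noise, mean $te_1e_1^\top$ and marginals $(A,B)$.

Operator monotonicity of the square root gives $H\succeq2te_1e_1^\top$. Thus $H\pm te_1e_1^\top$ lies between $H/2$ and $3H/2$. If $\Pi$ projects onto the range of $H$, then $\operatorname{Polar}(X)=\varepsilon\Pi J$, which has mean zero. ∎

## C. Proof of Theorem 4.3

Assume $S\ne0$. Since $\nu_p$ is nondecreasing, it suffices to treat $2<p\le5$. Again take $Y=X$ and $D=S$. For each pair $i<j$, set
$$w=d_{ij}^2+d_{ji}^2,\qquad\theta=\frac{|d_{ij}-d_{ji}|}{\sqrt{2w}}\in[0,1],\qquad s=\sigma_i,\qquad\hat s=s+2\|S\|_2,$$
with $\theta=0$ when $w=0$. The formula
$$\int f=\|S\|_F^{-2}\,\mathbb E\sum_{i<j}wf$$
defines a measure of total mass at most one. Let $h=\int\theta^2/\hat s$. We record three estimates.

**Descent.** Since $\sigma_j\le\sigma_i$, Lemma A.2 gives $\langle S,\mathbb E\operatorname{Polar}(X)\rangle\ge h\|S\|_F^2$.

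**Gap.** Since $|d_{ij}^2-d_{ji}^2|\le2\theta w$, inequality (6) gives $g\le2\int s^2\theta$.

**Moments.** By (4),
$$\int s^p\le\|S\|_F^{-2}\,\mathbb E\sum_{i,j}(\sigma_i^p+\sigma_j^p)d_{ij}^2\le2\nu_p^p.$$
With $\kappa=2^{1/p}\nu_p$, this yields $\|s\|_{L^p}\le\kappa$ and $\|\hat s\|_{L^p}\le3\kappa$.

**Final Bound.** Let $\lambda=(p-2)/(p+1)=1/\alpha(p)$. Then $2\lambda\le1$, so $\theta\le\theta^{2\lambda}$. Also $\lambda+2/p+\lambda/p=1$. Hölder's inequality gives
$$g\le2\int\Big(\frac{\theta^2}{\hat s}\Big)^\lambda s^2\,\hat s^\lambda\le2h^\lambda\kappa^2(3\kappa)^\lambda.$$
Therefore
$$h\ge\frac1{3\kappa}\Big(\frac g{2\kappa^2}\Big)^{\alpha(p)}.$$
Using $\kappa\le\sqrt2\,\nu_p$ proves (2). At $p=5$ the last display reads $h\ge g^2/(24\nu_5^5)$, and Lemma A.3 gives (3). ∎

## D. Proof of Theorem 4.4

The lower bounds follow from Theorem 4.3 with $g=\delta n$. Lemma A.2 gives $\rho\ge0$ without a bound on $\nu_p$.

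For the upper bounds we write $X=\sqrt nZ$. Whitening and efficiency then become
$$\mathbb EZZ^\top=I_m,\qquad\mathbb EZ^\top Z=(1-\delta)I_n,\qquad\rho=\frac{\langle\mathbb EZ,\mathbb E\operatorname{Polar}(Z)\rangle}{\|\mathbb EZ\|_F^2}.\tag{7}$$

**A Common Template.** Let $U=1\oplus U'$ and $V=1\oplus V'$, with $U',V'$ Haar orthogonal. Let $\varepsilon$ be a random sign and $Y$ a random matrix, all four being independent. Put
$$Z=te_1e_1^\top+\varepsilon UYV^\top.$$
By invariance, the two moment conditions in (7) hold as soon as
$$t^2+\mathbb E\|Y^\top e_1\|^2=1,\qquad t^2+\mathbb E\|Ye_1\|^2=1-\delta,\qquad t^2+\mathbb E\|Y\|_F^2=m.\tag{8}$$
Writing $\phi(x)=\operatorname{Polar}(Y+xe_1e_1^\top)_{11}$, we have $\rho=\mathbb E[\phi(t)-\phi(-t)]/(2t)$. Put $q=\sqrt{1-\delta}$.

**Bounded Noise.** Take $t=q/4$, and let $Y$ be $\begin{pmatrix}a&b\\c&d\end{pmatrix}\oplus I_{m-2}$ padded by zero columns, where
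$$a=\frac{\sqrt{11}\,q}4,\qquad b=\frac{\sqrt{1+3\delta}}2,\qquad c=\frac q2,\qquad d=\frac{\sqrt{3+\delta}}2.$$
Then (8) holds and $\|Z\|_2\le\sqrt2+\frac14\le2$.

For $|x|\le t$ we have $a+x>c$ and $d\ge b$, so the perturbed $2\times2$ block has positive determinant. Consequently
$$\phi(x)=\frac{a+x+d}{\sqrt{(a+x+d)^2+(b-c)^2}},\qquad0\le\phi'(x)\le\frac{(b-c)^2}{d^3}.$$
Now $b^2-c^2=\delta$, and $b+c\ge1$ by concavity in $\delta\in[0,1]$. Hence $\rho\le\delta^2/d^3\le2\delta^2$. This gives the upper bound in (i) when $p\ge5$ or $m=n$.

If $m=n$, then $b=c$ and $Y\pm te_1e_1^\top$ is positive definite. So $\operatorname{Polar}(Z)=\varepsilon UV^\top$, which proves (ii).

**Heavy Tails.** Let $m<n$ and $s\ge1$, and let $\xi\in\{0,1\}$ have mean $\delta/s^2$. Take $t=q/2$, $a=\sqrt3q/2$ and
$$Y=[\operatorname{diag}(a,1,\dots,1)\ \ 0]+\xi s\,e_1e_{m+1}^\top.$$
Again (8) holds. The rows of $Y+xe_1e_1^\top$ are orthogonal, so for $|x|\le t$,
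$$\phi(x)=\frac{a+x}{\sqrt{(a+x)^2+\xi s^2}},\qquad\phi'(x)\le\frac\xi s.$$
Thus $\rho\le\delta/s^3$, which tends to zero as $s\to\infty$.

The choice $s=\delta^{-1/(p-2)}$ gives $\rho\le\delta^{(p+1)/(p-2)}$ and $\mathbb E(\xi s)^p=1$. Since $\|Z\|_2\le2+\xi s$, we have $\nu_p\le3\sqrt n$. This completes (i).

**Gaussian Noise, Step 1: A Series in Random Signs.** Fix $a=1/20$, $\delta=1/k$ and $\ell=\lceil7\ln k\rceil$. Take $k$ so large that $(\ell+1)\delta\le a^2$. We build a $(k-1)\times k$ matrix
$$Z=ae_1e_1^\top+[\,\varepsilon_0\Lambda+Y\mid z\,]$$
from independent random signs $\varepsilon_0,\dots,\varepsilon_{k-1}$.

- The nonzero entries of $Y$ are $Y_{i,i+1}=\varepsilon_i\sqrt{a^2+i\delta}$ and $Y_{i+1,i}=\varepsilon_ia$, for $1\le i\le\ell$.
- The last column has $z_i=0$ for $i\le\ell$, $z_{\ell+1}=\varepsilon_{\ell+1}\sqrt{(\ell+1)\delta}$, and $z_i=\varepsilon_i\sqrt\delta$ for $i>\ell+1$.
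- The matrix $\Lambda$ is positive diagonal, with $\Lambda_{ii}^2+\|Ye_i\|^2+a^2\mathbf 1_{i=1}=1-\delta$. In particular $0.99\le\Lambda_{ii}\le1$.

We can write $Z=S_0+\sum_b\varepsilon_bN_b$, where $S_0=ae_1e_1^\top$ and each $N_b$ has at most one nonzero entry in every row and column. The marginals are therefore diagonal. Moreover $\|z\|^2=1-\delta$, and $\|Y^\top e_i\|^2+z_i^2-\|Ye_i\|^2=\delta$ for all $i$. So the moment conditions in (7) hold.

**Step 2: Its Efficiency.** Let $Z_0$ be obtained from $Z$ by replacing $z$ with $0$ and $Y_{i,i+1}$ with $\varepsilon_ia$ for $i\le\ell$. The square blocks of both matrices are within $(2+\sqrt2)a<0.18$ of $\varepsilon_0\Lambda$ in spectral norm. That of $Z_0$ is symmetric, so $\operatorname{Polar}(Z_0)=\varepsilon_0[I\ \,0]$.

The spectra of $ZZ^\top$ and $Z_0Z_0^\top$ lie in $[1/2,3]$. Hence $M=I-ZZ^\top/2$ and $M_0=I-Z_0Z_0^\top/2$ have norm at most $3/4$. The binomial series gives
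$$\operatorname{Polar}(Z)^\top e_1-\varepsilon_0e_1=\frac1{\sqrt2}\sum_{j\ge0}4^{-j}\binom{2j}jv_j,\qquad v_j=Z^\top M^je_1-Z_0^\top M_0^je_1.$$
With $E=Z-Z_0$, telescoping yields
$$v_j=E^\top M_0^je_1-\frac12\sum_{i=0}^{j-1}Z^\top M^{j-1-i}\big(ZE^\top+EZ_0^\top\big)M_0^ie_1.$$

Because $Z_0$ is tridiagonal, $E$ and $E^\top$ act here only on vectors supported on the first $2j+1$ coordinates. If $2j+1\le\ell$, the column $z$ does not contribute, and both maps have norm at most $(2j+1)\delta/(2a)$ on such vectors. In this range
$$\|v_j\|\le C_1(j+1)^2(3/4)^j\delta,$$
with $C_1$ absolute. For the remaining $j\ge\ell/2$ we use $\|v_j\|\le4(3/4)^j$. These terms sum to at most $16(3/4)^{\ell/2}\le16\delta$.

It follows that $\|\operatorname{Polar}(Z)^\top e_1-\varepsilon_0e_1\|\le C_2\delta$, with $C_2$ absolute. Both vectors have unit length, so $|\operatorname{Polar}(Z)_{11}-\varepsilon_0|\le C_2^2\delta^2/2$. Therefore
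$$\rho=a^{-1}\,\mathbb E\operatorname{Polar}(Z)_{11}\le10\,C_2^2\delta^2.$$

**Step 3: Replacing Signs by Gaussians.** Let $\gamma_1,\dots,\gamma_d$ be the Jordan–Wigner matrices
$$\gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-i)}.$$
They are symmetric and traceless, they anticommute, and each squares to $I$.

With independent standard Gaussians $g_{bi}$, let $\Gamma_b$ act as $d^{-1/2}\sum_ig_{bi}\gamma_i$ on the $b$-th factor of $(\mathbb R^{2^d})^{\otimes k}$. Then $\Gamma_b^2=r_b^2I$, where $r_b=(d^{-1}\sum_ig_{bi}^2)^{1/2}$. The Gaussian matrix
$$\widetilde Z=S_0\otimes I+\sum_bN_b\otimes\Gamma_b$$
has the same aspect ratio as $Z$. It satisfies the moment conditions in (7), because $\mathbb Er_b^2=1$.

The $\Gamma_b$ act on different tensor factors, and each has eigenvalues $\pm r_b$ with equal multiplicity. Diagonalizing them simultaneously fixes $S_0\otimes I$. It turns $\widetilde Z$ into a direct sum of the matrices $S_0+\sum_b\varepsilon_br_bN_b$, with every sign pattern occurring equally often. The efficiency of $\widetilde Z$ is thus
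$$\|S_0\|_F^{-2}\,\mathbb E\Big\langle S_0,\operatorname{Polar}\Big(S_0+\sum_b\varepsilon_br_bN_b\Big)\Big\rangle.$$

As $d\to\infty$, each $r_b\to1$ in probability. The polar map is bounded, and it is continuous at every value of $Z$ because these have full row rank. So the efficiency converges to that of $Z$. Taking $d$ large proves (iii). ∎

## E. Proofs of Theorems 5.1 and 5.5

*Proof of Theorem 5.1.* Assume $S\ne0$. Apply Appendix A to the $m\times2n$ matrix $Y=[X,X']$, with the two directions $D_1=[S,0]$ and $D_2=[0,S]$.

The matrix $Y-2D_1$ has the law of $[-X,X']$, whose singular values are those of $Y$. The same reasoning applies to $D_2$. Put
$$a_{kij}=\big(d^{(k)}_{ij}-d^{(k)}_{ji}\big)^2,\qquad b_{ij}=\sigma_i+\sigma_j+4\|S\|_2,$$
and let $\sum$ run over $k\in\{1,2\}$ and $i<j$. Lemma A.2 and Cauchy–Schwarz give
$$\sqrt2\,\langle S,\mathbb E\bar O\rangle\ge\mathbb E\sum\frac{a_{kij}}{b_{ij}}\ge\frac{(\mathbb E\sum a_{kij})^2}{\mathbb E\sum a_{kij}b_{ij}}.\tag{9}$$

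**Numerator.** Split $O=[O_1,O_2]$, so that $O_1O_1^\top+O_2O_2^\top=I_m$. Then
$$\sum_k\operatorname{tr}\big((D_kO^\top)^2\big)=\sum_k\operatorname{tr}\big((O_k^\top S)^2\big)\le\sum_k\|O_k^\top S\|_F^2=\|S\|_F^2.$$
By (5), the number $x=\|S\|_F^{-2}\,\mathbb E\sum a_{kij}$ is at least $1$.

**Denominator.** We have $\mathbb E\|Y^\top D_k\|_F^2\le2\nu_2^2\|S\|_F^2$ and $\mathbb E\|YD_k^\top\|_F^2\le\nu_2^2\|S\|_F^2$. By (4) and Cauchy–Schwarz,
$$\mathbb E\sum_{i,j}(\sigma_i+\sigma_j)\big(d_{ij}^{(k)}\big)^2\le(1+\sqrt2)\,\nu_2\|S\|_F^2.$$
Using $a_{kij}\le2(d^{(k)}_{ij})^2+2(d^{(k)}_{ji})^2$ and $\|S\|_2\le\nu_2$, we obtain
$$\mathbb E\sum a_{kij}b_{ij}\le4(1+\sqrt2+x)\,\nu_2\|S\|_F^2.$$

The function $x^2/(1+\sqrt2+x)$ is increasing, so (9) yields
$$\langle S,\mathbb E\bar O\rangle\ge\frac{\|S\|_F^2}{4\sqrt2(2+\sqrt2)\nu_2}\ge\frac{\|S\|_F^2}{20\nu_2}.\qquad∎$$

*Proof of Theorem 5.5.* Let $c=1/(20\nu)$ for the paired direction and $c=(5\nu)^{-1}(g_0/4\nu^2)^{\alpha(p)}$ for the unpaired one. Both directions have spectral norm at most one. Assumption 5.3, together with Theorem 5.1 or Theorem 4.3 applied conditionally on the past, gives
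$$\mathbb E[\mathcal L(W_t)\mid\text{past}]\le\mathcal L(W_{t-1})-c\eta\|S_t\|_F^2+\tfrac12L\eta^2.$$
Summing over $t$ gives $c\eta\sum_t\mathbb E\|S_t\|_F^2\le R+\frac12TL\eta^2=2R$. Dividing by $c\eta T$ proves both bounds. ∎
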